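# Understanding Generalization under Nonlinear Physics through Differential Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A differential equation should make regression easier by reducing the number of variables on which the target can freely depend. Without boundary conditions, this reduction has been quantified mainly for special linear equations with constant coefficients. We establish it for arbitrary smooth systems, which may be fully nonlinear, overdetermined or ill-posed. The governing quantity is the differential dimension $\kappa$, the growth exponent of the tangent spaces to the varieties of admissible Taylor coefficients. For every $\gamma>0$ and all sufficiently large smoothness $s$, physics-constrained least squares has estimation error $O(n^{-2s/(2s+\kappa+\gamma)})$, whatever the number of model parameters. For formally integrable analytic systems imposed with a small tolerance, a local lower bound shows that $\kappa$ is optimal. Two counterexamples show that singular points of the varieties cannot be ignored and that $\gamma$ cannot be set to zero.

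## 1 Introduction

Physics-informed machine learning fits observations while requiring the model to respect a differential equation (Raissi et al., 2019). In the hybrid setting, the equation is known but its initial and boundary values are not. The basic theoretical question is how much data the equation saves.

Koshizuka and Sato (2025) proposed a geometric answer: generalization is controlled by the dimension of the affine variety cut out by the constraints, for linear and nonlinear equations alike. Their bound concerns a fixed model with $d$ parameters. It also contains a topological term $\log\beta$, and their estimate of this term is of order $d$ once the constraints are nonlinear. It therefore leaves open whether nonlinear physics improves the rate as the model grows. Sharp nonparametric rates are known for classes of elliptic and hyperbolic equations with constant coefficients (Doumèche, 2026). That work gives no upper bound for parabolic, variable-coefficient or nonlinear equations.

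We prove a form of the dimension principle that covers all of these cases. We attach the varieties to the equation itself, by asking which Taylor polynomials of degree $N$ it permits. If their tangent spaces have dimension $O(N^\kappa)$, then smooth solutions can be learned almost as fast as functions of $\kappa$ variables. The main difficulty is that this hypothesis is purely formal and supplies no solution operator or stability estimate. We replace those tools by an induction on scales in phase space, driven by a version of Gabber's involutivity theorem over a valued field.

## 2 Related Work

Doumèche et al. (2024) recast regression under a linear equation as a kernel method. Scampicchio et al. (2025) treated dependent data, and Brogat-Motte et al. (2026) treated finitely many differential observations. Gogolashvili (2026) obtained minimax rates when the kernel and the operator share an eigenbasis. The closest result is that of Doumèche (2026), where exact physics lowers the input dimension by one. For the equations it covers, that result is sharper than ours and needs less smoothness. Nonlinear results typically rely on a well-posed forward problem (Nickl et al., 2020) or on special structure, as in the entropy bounds for conservation laws of De Lellis and Golse (2005).

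The invariant we use goes back to Cartan's count of arbitrary functions and to the differential type of Kolchin (1973). The proof borrows several ideas. Counting states by symplectic boxes follows Fefferman (1983), and the wave packets are those of Córdoba and Fefferman (1978). Degeneracies are removed with the parametrization theorem of Yomdin (1987) and Gromov (1987). Treating orders of magnitude as a valuation follows Lightstone and Robinson (1975). The localization and trace argument in Appendix B is Gabber's (1981); we give it in full because our rings are not Noetherian.

## 3 Minimax Risk Analysis

Section 3.1 describes the problem, and Section 3.2 states the upper bounds. Section 3.3 isolates the linear estimate behind them. Standard tools are collected in Appendix A.

### 3.1 Problem Setup

Let $\Omega\subset\mathbb R^m$ be a closed cube and let $f^*:\Omega\to\mathbb R^q$. We observe
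$$y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i$ is uniform on $\Omega$, $\varepsilon_i\sim\mathcal N(0,\sigma^2I_q)$, and all these variables are independent. We write $\|\cdot\|$ for the $L^2$ norm under the uniform distribution.

**Physical constraint:** Let $j^Nf=(\partial^\alpha f)_{|\alpha|\le N}$. The physical law is a system of order $r\ge1$,
$$\mathscr D[f](x):=F(x,j^rf(x))=0,$$
where $F$ is any $C^\infty$ map with finitely many components. For an integer $s\ge r$, a fixed radius $R$ and a tolerance $\tau\ge0$, set
$$\mathcal F_s(\tau)=\{f:\ \|f\|_{C^s(\Omega)}\le R,\ \|\mathscr D[f]\|_\infty\le\tau\}.$$
Exact physics is the case $\tau=0$. No boundary conditions are imposed.

**Jet varieties:** For $N\ge r$, differentiate each equation in all ways that keep its order at most $N$. Together with the original equations, this gives a system $F_N(x,j^Nf(x))=0$. Put
$$\mathcal V_N(x)=\{p:F_N(x,p)=0\}.$$
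When $F$ is polynomial, $\mathcal V_N(x)$ is an affine variety.

**Estimator:** For a nonempty hypothesis class $\mathcal H\subset\mathcal F_s(\tau)$, let $\hat f_{\mathcal H}$ minimize $\frac1n\sum_i|y_i-f(x_i)|^2$ over $\mathcal H$ to within $1/n$.

**Minimax risk:** We study
$$\mathfrak R_n(s,\tau)=\inf_{\hat f}\sup_{f^*\in\mathcal F_s(\tau)}\mathbb E\|\hat f-f^*\|^2 .$$
Without the equation, this risk has order $n^{-2s/(2s+m)}$.

### 3.2 Main Theorem

**Definition 3.1 (Differential dimension).** Let
$$d_N=\max_{x\in\Omega,\ p\in\mathcal V_N(x)}\dim\ker\nabla_pF_N(x,p),$$
with $d_N=0$ if all the varieties are empty. The *differential dimension* is the least integer $\kappa\ge0$ such that
$$d_N<\binom{N+\kappa+1}{\kappa+1}\quad\text{for some }N\ge r. \tag{1}$$

The right side of (1) counts the Taylor coefficients of one free function of $\kappa+1$ variables. Thus $d_N=O(N^l)$ implies $\kappa\le l$, and always $\kappa\le m$. In this subsection, $N$ is any order satisfying (1).

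**Theorem 3.2 (Entropy Bound).** For every $\gamma>0$ there is $s_0=s_0(m,N,\gamma)$ with the following property. For $s\ge s_0$, the covering numbers satisfy
$$\log\mathcal N(\mathcal F_s(\tau),\varepsilon,\|\cdot\|_\infty)\le C\varepsilon^{-(\kappa+\gamma)/s}$$
whenever $0<\varepsilon\le1$ and $0\le\tau\le\varepsilon^{1+\gamma}$. The constant $C$ is independent of $\varepsilon$ and $\tau$.

**Theorem 3.3 (Minimax Risk Bound).** Let $\gamma>0$, $\theta>1/2$, $s\ge s_0(m,N,\gamma,\theta)$ and $0\le\tau\le n^{-\theta}$. For every $f^*\in\mathcal F_s(\tau)$ and every nonempty, possibly data-dependent $\mathcal H\subset\mathcal F_s(\tau)$,
$$\mathbb E\|\hat f_{\mathcal H}-f^*\|^2\le C\Big(n^{-\frac{2s}{2s+\kappa+\gamma}}+\mathbb E\inf_{f\in\mathcal H}\|f-f^*\|^2\Big), \tag{2}$$
where $C$ is independent of $n$, $\tau$, $f^*$ and $\mathcal H$. In particular,
$$\mathfrak R_n(s,\tau)\le Cn^{-2s/(2s+\kappa+\gamma)}.$$

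*Proof Sketch.* The difference of two nearby solutions almost solves a linear system with variable coefficients. We decompose it into wave packets. Condition (1) and involutivity confine these packets to a set on which the symplectic form has rank at most $2\kappa$. Such a set splits into about $\rho^{-2\kappa}$ tubes of width $\rho$. In each tube, a change of coordinates and phase multiplies the frequency by $\rho^2$. The cost $\rho^{-2\kappa}$ balances the gain $(\rho^2)^\kappa$, which closes the induction. The complete proofs are in Appendices B–D. ∎

**Independence of the Model.** The class $\mathcal H$ may consist of linear models over any basis or of smooth neural networks of any size. The model enters (2) only through its approximation error. Neither the number of parameters nor a topological constant of the constraint set appears.

The constraint can also be imposed in two more convenient ways.

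**Corollary 3.4.** Let $\gamma>0$ and $f^*\in\mathcal F_s(0)$, with $s$ and then $n$ sufficiently large.

1. *(Collocation.)* Bound (2) holds for any nonempty class of functions that satisfy $\|f\|_{C^s}\le R$ and $\mathscr D[f]=0$ on a uniform grid of at least $n^{m/s}$ points.
2. *(Convexity.)* The rate $n^{-2s/(2s+\kappa+\gamma)}$ is attained by solving two successive least-squares problems over convex sets.

**On the Role of $s_0$.** The smoothness threshold depends on the equation only through $m$ and $N$. It comes from a compactness argument, and we have no explicit bound for it.

### 3.3 Analysis on Linear Operators

Let $Q=[-2,2]^m$ and $Q_0=(-1,1)^m$. Fix integers $N$, $D$ and $\kappa$ with $D<\binom{N+\kappa+1}{\kappa+1}$.

**Definition 3.5.** Let $\lambda\ge1$ and $k\ge N$. A set $\mathcal W\subset C^k(Q;\mathbb C)$ is a *$(\lambda,k)$-family* if there is a complex matrix function $A$ with $D$ columns and $\|A\|_{C^k(Q)}\le\lambda^{1/k}$ such that, for all $w\in\mathcal W$ and $x\in Q$,
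$$|\partial^\alpha w(x)|\le\lambda^{|\alpha|+1/k}\quad(|\alpha|\le k),$$
$$\min_{|U|\le1}\Big|\big(\lambda^{-|\alpha|}\partial^\alpha w(x)\big)_{|\alpha|\le N}-A(x)U\Big|\le\lambda^{-k}.$$

We measure the content of $w$ at frequencies up to $\mu$ by
$$[w]_{\mu,k}=\sup\Big\{\Big|\int w\psi\Big|:\ \psi\in C_c^k(Q_0),\ \|\partial^\alpha\psi\|_{L^2}\le\mu^{|\alpha|}\text{ for }|\alpha|\le k\Big\}.$$
For a seminorm $|\cdot|$, let $H(\mathcal W,|\cdot|,\delta)$ be the logarithm of the least number of sets of diameter at most $\delta$ that cover $\mathcal W$.

**Proposition 3.6.** For all $a,\gamma>0$ there is $k$ such that every $(\lambda,k)$-family with $\lambda\ge k$ satisfies
$$H(\mathcal W,[\cdot]_{\lambda,k},\lambda^{-a})\le\lambda^{\kappa+\gamma}.$$

Unconstrained functions have about $\lambda^m$ degrees of freedom at frequency $\lambda$. The proposition reduces this count to $\lambda^{\kappa+\gamma}$ using only a pointwise restriction on Taylor coefficients of one fixed order.

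## 4 On the Differential Dimension

### 4.1 Lower Bound

A system can have hidden integrability conditions, in which case $d_N$ overcounts its solutions. For the lower bound we assume that these conditions have been included.

**Assumption 4.1 (Formal integrability).** The map $F$ is real analytic, and there is a real-analytic solution $f_0$ on a ball in $\Omega$. For all $N\ge r$ and all $x$ in that ball, the space $T_N(x)=\ker\nabla_pF_N(x,j^Nf_0(x))$ has dimension $d_N$, and the projection $T_{N+1}(x)\to T_N(x)$ is onto.

**Theorem 4.2 (Minimax Lower Bound).** Suppose that Assumption 4.1 holds and $\kappa\ge1$. Then $\Omega$ can be replaced by a subcube, independent of $s$ and with the same $\kappa$, on which the following holds. For $\theta<1$, all sufficiently large $s$, $R>\|f_0\|_{C^s}$ and $\tau\ge n^{-\theta}$,
$$\mathfrak R_n(s,\tau)\ge c\,n^{-\frac{2s'}{2s'+\kappa}},\qquad s'=s+m+1.$$
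For linear systems, this holds for every $\tau\ge0$.

The proof is in Appendix E. On this subcube, take $\tau=n^{-\theta}$ with $1/2<\theta<1$. Theorems 3.3 and 4.2 then give, for every $\gamma>0$ and all large $s$,
$$c\,n^{-\frac{2s}{2s+\kappa-\gamma}}\le\mathfrak R_n(s,\tau)\le C\,n^{-\frac{2s}{2s+\kappa+\gamma}}. \tag{3}$$
The dimension seen by the minimax rate therefore converges to $\kappa$ as $s\to\infty$.

### 4.2 Calculation Method

A rank bound at one order $N$ certifies an upper bound on $\kappa$. It can often be read off from the equation.

- **One scalar equation.** If $q=1$ and $\nabla_pF\ne0$ wherever $F=0$, then $d_r<\binom{r+m}{m}$, so $\kappa\le m-1$. This includes the Burgers, Korteweg–de Vries and eikonal equations, as well as $\det\nabla^2f=1$.
- **Determined systems.** If the system can be solved for $\partial_1^rf$, then $d_N=O(N^{m-1})$, so $\kappa\le m-1$. The viscous Navier–Stokes equations, supplemented by their pressure equation, contain such a system.
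- **Overdetermined systems.** Suppose $x=(t_1,\dots,t_{m-l},y)$ and $\partial_{t_i}f=G_i(x,f,\nabla_yf)$ for every $i$. Then $d_N\le q\binom{N+l}{l}$, so $\kappa\le l$ however large $m$ is.
- **Unknown parameters.** Treat a bounded unknown coefficient $c$ as an extra component with $\nabla c=0$. In the three cases above, this raises the bound on $d_N$ by one for every $N$ and leaves the bound on $\kappa$ unchanged. Theorem 3.2 still bounds the entropy of the observed components, so the same prediction rate holds.

## 5 Counterexamples

The proofs for this section are in Appendix F.

### 5.1 Singular Points

Definition 3.1 uses tangent spaces at all points, including singular ones. The ordinary dimension of the variety cannot be used instead.

**Proposition 5.1.** For every $m$ there is a polynomial system with one unknown that has both of the following properties.

1. For every $N$, the $N$-jets of all its smooth solutions lie in one algebraic set of dimension at most $m+2$.
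2. For every $s\ge r$, $\mathfrak R_n(s,0)\ge cn^{-2s/(2s+m)}$.

Thus a nonlinear equation can have varieties of bounded dimension and give no improvement in the rate.

### 5.2 Finite Smoothness

On $[0,1]^2$, consider the following system for a real function $b$ and a complex function $u$:
$$\partial_xb=0,\qquad\partial_tu+\mathrm i\,b\,\partial_xu=0. \tag{4}$$
Here $d_N=3(N+1)$, so $\kappa=1$.

**Proposition 5.2.** For system (4), every $s\ge3$ and every $\theta>0$,
$$\mathfrak R_n(s,n^{-\theta})\ge n^{-\frac{2s}{2s+\kappa_s}-o(1)},\qquad\kappa_s=1+\frac{s-2}{2s^2+3s+2}>1.$$

Hence Theorem 3.3 is false with $\gamma=0$, however large $s$ is.

## 6 Conclusion

Smooth solutions of an arbitrary differential system can be learned at nearly the rate of functions of $\kappa$ variables. For formally integrable analytic systems, (3) shows that this is locally the correct dimension. This confirms the geometric picture of Koshizuka and Sato for nonlinear physics, provided that dimension is measured by tangent spaces at all points.

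Three questions remain. The threshold $s_0$ is not effective. For nonlinear systems, the lower bound uses a positive tolerance, although the upper bound does not. Finally, we do not know whether the loss $\gamma$ is necessary when $\tau=0$.

## References

- L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.
- A. Córdoba, C. Fefferman. Wave packets and Fourier integral operators. *Comm. PDE* 3, 1978.
- C. De Lellis, F. Golse. A quantitative compactness estimate for scalar conservation laws. *Comm. Pure Appl. Math.* 58, 2005.
- N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
- N. Doumèche, F. Bach, G. Biau, C. Boyer. Physics-informed machine learning as a kernel method. *COLT*, 2024.
- C. Fefferman. The uncertainty principle. *Bull. AMS* 9, 1983.
- O. Gabber. The integrability of the characteristic variety. *Amer. J. Math.* 103, 1981.
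- D. Gogolashvili. When does physical information help learning? Minimax rates for regression under an approximate physical law. arXiv:2612.37278, 2026.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.
- L. Hörmander. Differential equations without solutions. *Math. Ann.* 140, 1960.
- M. Janet. *Leçons sur les systèmes d'équations aux dérivées partielles*. Gauthier-Villars, 1929.
- B. Kocel-Cynk, W. Pawłucki, A. Valette. $C^p$-parametrization in o-minimal structures. *Canad. Math. Bull.* 62, 2019.
- E. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- T. Koshizuka, I. Sato. Understanding generalization in physics informed models through affine variety dimensions. arXiv:2501.18879, 2025.
- A. Lightstone, A. Robinson. *Nonarchimedean Fields and Asymptotic Expansions*. North-Holland, 1975.
- R. Nickl, S. van de Geer, S. Wang. Convergence rates for penalized least squares estimators in PDE constrained regression problems. *SIAM/ASA J. Uncertain. Quantif.* 8, 2020.
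- M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- C. Riquier. *Les systèmes d'équations aux dérivées partielles*. Gauthier-Villars, 1910.
- L. Rubel. A universal differential equation. *Bull. AMS* 4, 1981.
- A. Scampicchio, L. Toso, R. Rickenbach, J. Anderson, M. Zeilinger. Physics-informed learning under mixing. arXiv:2509.24801, 2025.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.

## A Notation and Standard Tools

**Splitting.** Suppose that seminorms satisfy $|w|\le\sum_{i=1}^J|w|_i+\delta/2$ on $\mathcal W-\mathcal W$. Intersecting covers gives
$$H(\mathcal W,|\cdot|,\delta)\le\sum_{i=1}^JH\big(\mathcal W,|\cdot|_i,\delta/(2J)\big). \tag{A.1}$$

**Dyadic boxes.** For $0<\delta<1/2$ there are $O(\log^m(1/\delta))$ diagonal affine maps $\ell:Q\to(0,1)^m$ and functions $\chi_\ell\ge0$ with these properties:

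- $\chi_\ell\circ\ell\in C_c^\infty(Q_0)$, with each derivative uniformly bounded;
- $\sum_\ell\chi_\ell\le1$, with equality on $[\delta,1-\delta]^m$.

To construct them, take products of a dyadic partition of unity on $(0,1)$. The boxes $\ell(Q)$ can be made smaller than any fixed size.

**Lemma A.1 (Yomdin–Gromov; in this form, Kocel-Cynk et al., 2019).** Fix an integer $p$ and a semialgebraic family of compact subsets of $Q$ of pure dimension $m$. There is $C$ such that each member is, up to a null set, the disjoint union of at most $C$ sets $\Gamma((0,1)^m)$ contained in it. Each $\Gamma$ is a $C^p$ diffeomorphism onto its image, with $\|\Gamma\|_{C^p}\le C$.

## B Involutivity over a Valued Field

Let $\mathbb K\supset\mathbb Q$ be a field with a valuation $v:\mathbb K\to\mathbb R\cup\{\infty\}$ that is trivial on $\mathbb Q$. Write $\mathcal O$, $\mathfrak m$ and $\Bbbk$ for its valuation ring, maximal ideal and residue field. Let $\partial_1,\dots,\partial_m$ be commuting derivations with $v(\partial_jg)\ge v(g)$. They descend to $\Bbbk$. Fix $\hbar\in\mathbb K$ with all $\partial_j\hbar=0$ and $0<v(\hbar)<\infty$.

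Let $\mathcal A$ be the ring of operators $\sum p_\alpha\xi^\alpha$, where $p_\alpha\in\mathcal O$ and $\xi_j=\hbar\partial_j$. Reducing coefficients is a ring homomorphism onto $\Bbbk[\xi]$. We write $\bar I$ for the image of a left ideal $I$.

For a prime $\mathfrak q\subset\Bbbk[\xi]$, let $\Bbbk(\mathfrak q)$ be the fraction field of the quotient, and let $\dim\mathfrak q$ be its transcendence degree over $\Bbbk$. Define
$$T_{\mathfrak q}=\Big\{(a,b)\in\Bbbk(\mathfrak q)^{2m}:\ \sum_j\big(a_j\partial_jP+b_j\partial_{\xi_j}P\big)=0\ \text{ for all }P\in\mathfrak q\Big\}.$$
By the Jacobian criterion, this space has dimension $m+\dim\mathfrak q$. The symplectic form is $\omega((a,b),(a',b'))=b\cdot a'-b'\cdot a$.

**Lemma B.1.** Suppose that $\mathcal A/I$ has no $\mathcal O$-torsion and that every prime containing $\bar I$ has dimension at most $\kappa$. Then $\omega$ has rank at most $2\kappa$ on $T_{\mathfrak q}$ for every prime $\mathfrak q\supset\bar I$.

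*Proof.* **Step 1: Localization.** Let $\mathfrak p$ be a minimal prime over $\bar I$, of dimension $l$. Order the coordinates so that $\eta=(\xi_k)_{k>m-l}$ is a transcendence basis of $\Bbbk(\mathfrak p)$.

The ring $\mathcal A/\hbar^2$ is $(\mathcal O/\hbar^2)[\xi]$ with the product
$$f*g=fg+\hbar\sum_j\partial_{\xi_j}f\,\partial_jg. \tag{B.1}$$
Let $\Sigma$ consist of the elements whose reduction is outside $\mathfrak p$. Double commutators vanish, so $\Sigma$ is an Ore set. The localization is the ordinary ring of fractions with product (B.1). Indeed, elements of $\Sigma$ are $*$-invertible there, and two left multiplications clear any denominator.

Let $\mathcal C$ be the subring of fractions in $\eta$ alone, and put
$$\mathcal M=\Sigma^{-1}\big(\mathcal A/(I+\hbar^2\mathcal A)\big).$$
For $\pi\in\mathcal O$ and $u\in\mathcal M$,
$$\pi u=0\ \text{ and }\ v(\pi)<v(\hbar^2)\quad\Longrightarrow\quad u\in\mathfrak m\mathcal M. \tag{B.2}$$
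Before localization, this follows from the absence of torsion. It persists afterwards because $\pi$ can be moved past denominators: since $\partial_j\pi\in\pi\mathcal O$, conjugation by $\pi$ is an automorphism of $\mathcal A$ that is the identity modulo $\hbar$.

**Step 2: $\mathcal M$ is finite and free over $\mathcal C$.** Every element of $\mathfrak m$ is nilpotent modulo $\hbar$. Hence the commutative ring $\mathcal M/\hbar\mathcal M$ has only one prime. Its residue field is algebraic over $\Bbbk(\eta)$, so the ring is integral over $\mathcal C/\hbar$. It is also a localization of the finite subalgebra generated by the $\xi_j$. By integrality it equals that subalgebra.

Lift a $\Bbbk(\eta)$-basis of $\mathcal M/\mathfrak m\mathcal M$ to a column $\mathbf e=(e_\nu)$. It spans $\mathcal M$ by Nakayama's lemma and $\hbar^2=0$. Every nonzero element of $\mathcal C$ is an element of $\mathcal O$ times a unit. A nontrivial relation would therefore have the form $\pi\sum c_\nu*e_\nu=0$, with $v(\pi)<v(\hbar^2)$ and some $c_\nu$ a unit. This contradicts (B.2).

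**Step 3: Traces.** For $i\le m-l$, write $\xi_i*\mathbf e=A_i*\mathbf e$ with a matrix $A_i$ over $\mathcal C$. Since $\xi_i$ and $\xi_j$ commute, the matrix $A_i*A_j+\hbar\partial_jA_i$ is unchanged when $i$ and $j$ are exchanged. In terms of ordinary matrix products,
$$[A_i,A_j]+\hbar K_{ij}(A)=0,$$
where
$$K_{ij}(A)=\partial_jA_i-\partial_iA_j+\sum_{k>m-l}\big(\partial_{\xi_k}A_i\,\partial_kA_j-\partial_{\xi_k}A_j\,\partial_kA_i\big).$$
Let $A_c=\sum c_iA_i$ with rational $c_i$. Since $\operatorname{tr}(A_c^p[A_c,A_j])=0$ and $\hbar\ne0$ in $\mathcal C$, the reductions over $\Bbbk(\eta)$ satisfy
$$\operatorname{tr}\Big(\bar A_c^{\,p}\sum_ic_iK_{ij}(\bar A)\Big)=0\qquad(p\ge0).$$

Extend the derivations to an algebraic closure containing $\Bbbk(\mathfrak p)$. The matrices $\bar A_i$ commute and have the joint eigenvalue $a_i=\xi_i\bmod\mathfrak p$. Let $\Pi$ project onto the corresponding generalized eigenspace. For generic $c$, $\Pi$ is a polynomial in $\bar A_c$. Therefore
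$$\operatorname{tr}\big(\Pi K_{ij}(\bar A)\big)=0. \tag{B.3}$$

Conjugate the $\bar A_i$ to matrices $B_i$ that are block diagonal by joint eigenvalue and upper triangular in each block. A derivative $\delta\bar A_i$ becomes $\delta B_i+[\Gamma_\delta,B_i]$, with $\Gamma_\delta$ independent of $i$. Let $\mathrm t$ be the trace of the block belonging to $\Pi$. It vanishes on commutators with block diagonal matrices.

The matrices $\Gamma_\delta$ contribute nothing to (B.3). This is immediate for the terms $\partial_j\bar A_i$ and $\partial_i\bar A_j$. In the sum over $k$, the terms linear in $\Gamma$ combine into expressions
$$\pm\mathrm t\big(\Gamma_\delta\,\delta'[B_i,B_j]\big)=0.$$
The quadratic terms combine into
$$\mathrm t\Big(\Gamma_\delta\big([B_i,[\Gamma_{\delta'},B_j]]-[B_j,[\Gamma_{\delta'},B_i]]\big)\Big),$$
which vanishes by the Jacobi identity.

By triangularity, (B.3) now reads $(\operatorname{rank}\Pi)K_{ij}(a)=0$. The scalar $K_{ij}(a)$ is the Poisson bracket of $\xi_i-a_i$ and $\xi_j-a_j$. The differentials of these $m-l$ expressions cut out $T_{\mathfrak p}$. Thus $T_{\mathfrak p}$ is coisotropic, and $\omega$ has rank $2l\le2\kappa$ on it.

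**Step 4: Specialization.** It remains to show that the rank cannot increase from any prime $\mathfrak p$ to a prime $\mathfrak q\supset\mathfrak p$ of dimension one less. Normalize $\Bbbk[\xi]/\mathfrak p$, localize above $\mathfrak q$, and complete. Cohen's structure theorem gives a $\Bbbk$-embedding
$$\Bbbk[\xi]/\mathfrak p\to\Bbbk'[[u]],\qquad\xi\mapsto\xi(u),$$
with $\Bbbk'$ finite over $\Bbbk(\mathfrak q)$ and $\xi(0)=\xi\bmod\mathfrak q$.

A vector $(a,b)\in T_{\mathfrak q}$ defines a derivation $\delta$ of $\Bbbk'$ that equals $\sum a_j\partial_j$ on $\Bbbk$ and sends $\xi(0)$ to $b$. Apply $\delta$ coefficientwise to the identities $P(\xi(u))=0$ for $P\in\mathfrak p$. This shows that $(a,\delta\xi(u))\in T_{\mathfrak p}\otimes\Bbbk'((u))$. The matrix of $\omega$ on $T_{\mathfrak q}$ is therefore the value at $u=0$ of a matrix whose rank is at most that of $\omega$ on $T_{\mathfrak p}$. ∎

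## C Proof for Proposition 3.6

### C.1 An Extremal Counterexample

Call $(a,b,e)\in\mathbb R\times[0,1]\times\mathbb R$ *attainable* if for every $k\ge N$ there are $\lambda\ge k$ and a $(\lambda,k)$-family with
$$H\big(\mathcal W,[\cdot]_{\lambda^{b+1/k},k},\lambda^{-a-1/k}\big)\ge\lambda^{e-1/k}. \tag{C.1}$$
A witness at level $2k$ is a witness at level $k$ for every triple within $1/(2k)$. So the attainable set is closed. Since $[w]_{\mu,k}\le C\lambda^{1/k}$, every attainable triple has $a\ge0$.

If the proposition fails, some triple with $e=\kappa b+\gamma$ is attainable. Among all such triples, choose one that **minimizes $a+(\kappa+1)b$**. Fix witnesses with $k\to\infty$, and put $h=\lambda^{-b}$.

All objects below are sequences indexed by $k$, and we pass to subsequences freely. Estimates are uniform in $w\in\mathcal W$. We use three conventions:

- $X\lesssim Y$ means $|X|\le\lambda^{o(1)}Y$;
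- a function is *slow* if each derivative of fixed order, including order zero, is $\lesssim1$;
- a quantity is *negligible* if it is $O(\lambda^{-j})$ for every $j$.

We have $b>0$. Otherwise, for any $\epsilon>0$, truncating the Fourier series of the test functions at frequency $\lambda^\epsilon$ would cause a negligible error. The left side of (C.1) would then be $O(\lambda^{m\epsilon}\log\lambda)$, contrary to $e>0$.

To produce new attainable triples, we use transformations
$$w\mapsto\tilde w=(\mathrm e^{-\mathrm i\Phi/h}w)\circ\Psi, \tag{C.2}$$
with $\Psi:Q\to Q$ and $\Phi$ real. Fix $k_0$, and suppose that $\Psi$ and $\Phi\circ\Psi$ have $C^{k_0+N}$ norms $\lesssim1$. Since $h^{-1}\le\lambda$, the scaled jet of $\tilde w$ is the scaled jet of $w$ times a unimodular scalar and a matrix of $C^{k_0}$ norm $\lesssim1$. Hence the image of $\mathcal W$ is eventually a $(\lambda,k_0)$-family.

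### C.2 Wave Packets and a Valuation

Fix a smooth window $\varphi$ supported in the unit ball, with $\|\varphi\|_{L^2}=1$. For $z=(x,\xi)\in\mathbb R^{2m}$, put
$$\varphi_z(x')=(2\pi)^{-m/2}h^{-3m/4}\varphi\Big(\frac{x'-x}{\sqrt h}\Big)\mathrm e^{-\mathrm ix'\cdot\xi/h},\qquad Tw(z)=\int w\varphi_z,$$
where $w$ is extended by zero. By Plancherel's theorem, $T$ is an $L^2$ isometry. For $S\subset\mathbb R^{2m}$, define
$$\|w\|_S:=\|Tw\|_{L^2(S)}=\sup\Big\{\Big|\int w\psi\Big|:\ \psi=\int_Su(z)\varphi_z\,dz,\ \|u\|_{L^2}\le1\Big\}. \tag{C.3}$$

We also need a bound for windows that depend on $z$. If they are uniformly slow and supported in the unit ball, then
$$\Big\|\int u(z)\varphi_z\,dz\Big\|_{L^2}\lesssim\|u\|_{L^2}. \tag{C.4}$$
This follows from Schur's test, because integration by parts gives $\langle\varphi_z,\varphi_{z'}\rangle\lesssim h^{-m}(1+|z-z'|/\sqrt h)^{-2m-1}$.

Call $S$ *heavy* if
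$$H(\mathcal W,\|\cdot\|_S,\lambda^{-a-o(1)})\ge\lambda^{e-o(1)}.$$
By (A.1), any partition of a heavy set into $\lambda^{o(1)}$ pieces has a heavy piece.

For the test functions $\psi$ in (C.1), integration by parts gives $\||\xi|^jT\bar\psi\|_{L^2}\lesssim1$ for each $j$. Also $\int w\psi=\langle Tw,T\bar\psi\rangle$. Hence there is a heavy set on which $x\in[-\frac32,\frac32]^m$ and $\xi\lesssim1$.

Let $\mathcal R$ be the ring of sequences of functions generated over $\mathbb Q(\mathrm i)$ by $h$, $\lambda^{-1}$, the entries of $A$, their complex conjugates, and all their derivatives. We identify sequences that eventually agree. This ring is countable, and its elements are slow.

Enumerate $\mathcal R[\xi]$ as $P_1,P_2,\dots$. Partition the heavy set according to the numbers $-\log_\lambda|P_j(z)|$ for $j\le J$, clipped to $[0,J]$ and rounded to multiples of $1/J$. If $J\to\infty$ slowly enough, there are $\lambda^{o(1)}$ pieces. After passing to a subsequence, we obtain a heavy set $S$ on which every limit
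$$v(P)=\lim\big(-\log_\lambda|P(z)|\big)\in[0,\infty]$$
exists uniformly. It satisfies $v(PP')=v(P)+v(P')$ and $v(P+P')\ge\min(v(P),v(P'))$.

### C.3 Derivatives Do Not Lower the Valuation

**Lemma C.1.** For all $g\in\mathcal R$ and all $j$, $v(\partial_jg)\ge v(g)$.

*Proof.* Suppose not. Taking a real or imaginary part, we find a real $g$ and numbers $p$ and $0<c<b/2$ with
$$v(\partial_jg)<p<p+c<v(g).$$
Fix $\epsilon>0$ and $k_0\ge N$.

**Step 1: A thin set.** Divide the $x$-domain into $O(\lambda^{m\epsilon})$ cubes of side at most $\lambda^{-\epsilon}$. Fix one cube, and let $S'$ be the part of $S$ above it. A Taylor polynomial $\tilde g$ of bounded degree approximates $g$ there to within $\lambda^{-p-c-1}$ in $C^1$. So $S'$ lies above
$$X=\{x\text{ in the cube}:\ |\tilde g|\le\lambda^{-p-c},\ |\partial_j\tilde g|\ge\lambda^{-p}\}.$$
On each line in direction $j$, $\tilde g$ has boundedly many intervals of monotonicity. Hence $\operatorname{vol}X=O(\lambda^{-c})$.

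The set $X'=X+[-\sqrt h,\sqrt h]^m$ satisfies the same bound. Indeed, thicken in one coordinate at a time. At each stage, each line meets the set in boundedly many intervals, so the volume grows by $O(\sqrt h)$.

**Step 2: Charts.** Apply Lemma A.1 to $X'$ with smoothness $k_1=k_0+N+m+2$. The absolute Jacobian of each map $\Gamma$ is uniformly Lipschitz and has integral $O(\lambda^{-c})$. It is therefore $O(\lambda^{-2c'})$ everywhere, where $c'=c/(2m+2)$.

Compose with the dyadic boxes of Appendix A, taking $\delta=\lambda^{-2(a+m\epsilon+2)}$. This gives $O(\log^m\lambda)$ maps $\Psi=\Gamma\circ\ell$, whose absolute Jacobians $J_\Psi$ obey the same bound.

Let $\psi$ be a test function for $S'$ in (C.3). It is supported in $X'$, and $\|\partial^\alpha\psi\|_{L^2}\lesssim h^{-|\alpha|}$ by (C.4). Changing variables gives
$$\int w\psi=\sum_\Psi\int(w\circ\Psi)\tilde\psi+O(\lambda^{-a-m\epsilon-1}),\qquad\tilde\psi=(\psi\circ\Psi)J_\Psi(\chi_\ell\circ\ell).$$
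The error term comes from the Cauchy–Schwarz inequality on a set of volume $O(\delta)$.

**Step 3: The new test functions are small.** Let $\psi^*(x)$ be the supremum of $h^{|\alpha|}|\partial^\alpha\psi(x')|$ over $|\alpha|\le k_0$ and $|x'-x|\le Ch$. Sobolev's inequality at scale $h$ gives $\|\psi^*\|_{L^2}\lesssim1$ and $\|\psi^*\|_\infty\lesssim h^{-m/2}$.

For $y\in Q_0$ and $|\beta|\le k_0$, Taylor's formula and equivalence of norms on polynomials give
$$h^{2|\beta|}|\partial^\beta J_\Psi(y)|^2\le Ch^{-m}\int_{B(y,h)}J_\Psi^2+Ch^{2k_1-2}.$$
Consequently, for $|\alpha|\le k_0$,
$$h^{2|\alpha|}\|\partial^\alpha\tilde\psi\|_{L^2}^2\lesssim\int_Q(\psi^*\circ\Psi)^2J_\Psi^2+h^{2k_1-2-m}\lesssim\lambda^{-2c'}.$$
It follows that
$$\|w\|_{S'}\lesssim\lambda^{-c'}\sum_\Psi[w\circ\Psi]_{1/h,k_0}+\lambda^{-a-m\epsilon-1}.$$

Since $k_0$ is arbitrary, (A.1) and (C.2) show that $(a-c'+m\epsilon,\ b,\ e-m\epsilon)$ is attainable. Letting $\epsilon\to0$, so is $(a-c',b,e)$. This contradicts minimality. ∎

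### C.4 The Characteristic Variety

By Lemma C.1, $\{v=\infty\}$ is a differential prime ideal of $\mathcal R$. Let $\mathbb K$ be the fraction field of the quotient. It satisfies the hypotheses of Appendix B with $\hbar=-\mathrm ih$.

The set $\mathfrak Q=\{P\in\mathcal O[\xi]:v(P)>0\}$ is a prime containing $\mathfrak m[\xi]$. Let $\mathfrak q\subset\Bbbk[\xi]$ be its image, and put $\mathcal L=\mathcal O[\xi]_{\mathfrak Q}$.

Fix $\epsilon>0$. By Taylor's formula and Lemma C.1, the limit defining $v(g)$ for $g\in\mathcal R$ is uniform on the $\lambda^{-\epsilon}$-neighborhood of $S$. Elements of $\mathcal O[\xi]$ are then slow on that neighborhood. Those outside $\mathfrak Q$ have modulus $\lambda^{o(1)}$ there, by the mean value theorem.

These are countably many statements. By a diagonal argument, they all hold on the $\delta$-neighborhood $S^\delta$ for some $\delta=\lambda^{-o(1)}$ tending to zero. Thus elements of $\mathcal L$ are represented by slow functions on $S^\delta$, up to negligible errors. Each element of $\mathfrak m\mathcal L$ is $O(\lambda^{-c})$ there for some $c>0$.

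Let $I\subset\mathcal A$ consist of the operators $P$ for which $Pw$ is negligible on the projection of $S^\delta$, uniformly in $w$. Each derivative of $Pw$ is bounded by a power of $\lambda$. Interpolation on balls of radius $\delta$ therefore shows that these derivatives are also negligible. So $I$ is a left ideal. The quotient $\mathcal A/I$ has no $\mathcal O$-torsion, because division by a nonzero element of $\mathcal O$ costs only a power of $\lambda$.

**Lemma C.2.** The form $\omega$ has rank at most $2\kappa$ on $T_{\mathfrak q}$.

*Proof.* If a row $(c_\alpha)$ over $\mathbb K$ annihilates $A$, then $\sum c_\alpha\lambda^{-|\alpha|}\partial^\alpha w$ is negligible. These operators form a subspace of codimension at most $D$ among the operators of order at most $N$. Gaussian elimination in the basis $\xi^\alpha$, with pivots of least valuation, gives a basis of this subspace that lies in $\mathcal A$ and has independent reductions.

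Polynomials of degree at most $N$ therefore span at most $D$ dimensions modulo $\bar I$. Since $D<\binom{N+\kappa+1}{\kappa+1}$, no $\kappa+1$ coordinates are algebraically independent modulo $\bar I$. Every prime containing $\bar I$ thus has dimension at most $\kappa$.

By Lemma B.1, it remains to prove $\bar I\subset\mathfrak q$. Otherwise some $P\in I$ has $|P(z)|=\lambda^{o(1)}$ on $S$. The transpose $P^{\mathsf t}$ acts on the window of $\varphi_z$ as $P(z)+\sqrt hE_z$, where $E_z$ is a differential operator with slow coefficients. Let $\varphi'_z$ be the packet with window
$$\sum_{j<J}P(z)^{-j-1}(-\sqrt hE_z)^j\varphi.$$
Then $\varphi_z-P^{\mathsf t}\varphi'_z\lesssim h^{J/2-3m/4}$, while $\int wP^{\mathsf t}\varphi'_z=\int(Pw)\varphi'_z$ is negligible. Since $J$ is arbitrary and $\operatorname{vol}S\lesssim1$, $\|w\|_S$ is negligible. This contradicts heaviness. ∎

### C.5 Covering by Tubes

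Let $l=\dim\mathfrak q$, and let $\mathfrak M$ be the maximal ideal of $\mathcal L$. Both $\mathcal L$ and $\mathfrak M$ are invariant under complex conjugation, so all choices below can be made real.

**Step 1: Null directions.** By the Jacobian criterion, there are $G_1,\dots,G_{m-l}\in\mathcal L$ such that
$$\mathfrak M=(G_1,\dots,G_{m-l})+\mathfrak m\mathcal L$$
and $\partial G/\partial\xi$ has an invertible maximal minor. Call a vector field with coefficients in $\mathcal L$ *tangent* if it annihilates every $G_j$. Tangent fields preserve $\mathfrak M$ and are closed under brackets. Every vector of $T_{\mathfrak q}$ lifts to a tangent field: lift the components outside the minor and solve for the others.

By Lemma C.2, the kernel of $\omega$ on $T_{\mathfrak q}$ has dimension $\nu\ge m+l-2\kappa$. It lies in the span of the Hamiltonian vectors of the $G_j$, on which projection to the $x$-components is injective. We can therefore split the coordinates as $x=(t,y)\in\mathbb R^\nu\times\mathbb R^{m-\nu}$ and choose tangent fields $X_1,\dots,X_\nu$ that reduce to a basis of the kernel and satisfy $X_it_j=\mathbf 1_{i=j}$.

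For any tangent field $Y$, expand the identity $d\omega(X_i,X_j,Y)=0$. Every term other than $\omega([X_i,X_j],Y)$ lies in $\mathfrak M$. So $[X_i,X_j]$ reduces to a kernel vector with no $t$-component, which must be zero. Hence, for suitable $c_{ij}\in\mathcal L$, all coefficients of
$$[X_i,X_j],\qquad\omega(X_i,X_j),\qquad\omega(\cdot,X_i)-\sum_jc_{ij}\,dG_j \tag{C.5}$$
lie in $\mathfrak M$.

Fix representatives for which $X_iG_j=0$ and $X_it_j=\mathbf 1_{i=j}$ hold exactly. Choose $0<c<b/4$ small and put $\rho=\lambda^{-c}$. Then $S$ lies in
$$Z=\{z\in S^\delta:|G(z)|\le\rho^2\},$$
and the expressions (C.5) are $\lesssim\rho^2$ on $Z$.

**Step 2: Leaves.** Replace $S$ by a heavy piece of diameter at most $\delta_1=\lambda^{-o(1)}$. Fix a point of this piece, with $t$-coordinate $t_0$. We take $\delta_1$ so small that the flows below stay in $S^\delta$ and their generating fields have Lipschitz constant at most one. We also require that, on a ball containing these flows, replacing $m-l$ of the $\xi$-coordinates by $G$ is bi-Lipschitz with constants $\lesssim1$. These requirements can be met because the functions involved, and the inverse of the minor, are slow.

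For a nearby point $z_0\in Z$ with $t$-coordinate $t_0$, and for $|t-t_0|_\infty\le4\delta_1$, let $\zeta(t)$ be the time-one image of $z_0$ under the flow of $V=\sum_i(t-t_0)_iX_i$. This point lies in $Z$ and has first coordinates $t$. By Gronwall's inequality, it is slow in $(t,z_0)$. Moreover,
$$\partial_{t_i}\zeta-X_i(\zeta)\lesssim\rho^2. \tag{C.6}$$
To see this, let $\zeta_u$ be the flow at time $u$ and put $\Delta=\partial_{t_i}\zeta_u-uX_i(\zeta_u)$. Then $\Delta(0)=0$ and $\dot\Delta=(\nabla V)\Delta+u[X_i,V]$, so (C.5) gives (C.6).

**Step 3: Counting.** Flowing backwards shows that every point of $S$ lies on such a leaf. The initial points satisfy $t=t_0$ and $|G|\le\rho^2$, which leaves $m+l-\nu\le2\kappa$ free coordinates. Take a net of initial points with mesh $\rho\lambda^{-o(1)}$. It partitions $S$ into $\lesssim\rho^{-2\kappa}$ pieces, each with a leaf such that
$$|z-\zeta(t)|\le\rho/4\quad\text{for all }z=(t,y,\xi)\text{ in the piece}.$$
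By (A.1), one piece $S'$ satisfies
$$H\big(\mathcal W,\|\cdot\|_{S'},\lambda^{-a-2\kappa c-o(1)}\big)\ge\lambda^{e-2\kappa c-o(1)}. \tag{C.7}$$

### C.6 Rescaling a Tube

Write the leaf of $S'$ as $\zeta(t)=(t,Y(t),\Xi'(t),\Xi''(t))$, where $\Xi'$ is dual to $t$ and $\Xi''$ is dual to $y$. By (C.5) and (C.6), the one-form $\Xi'\cdot dt+\Xi''\cdot dY$ has exterior derivative $\zeta^*\omega\lesssim\rho^2$. Radial integration from $t_0$ gives a slow function $\Phi_0(t)$ whose differential differs from this form by $\lesssim\rho^2$. Define
$$\Phi(t,y)=\Phi_0(t)+\Xi''(t)\cdot(y-Y(t)),$$
$$\Psi(t',y')=(t,\ Y(t)+\rho y'),\qquad t=t_0+2\delta_1t'.$$
The map $\Psi$ is slow, sends $Q$ into $Q$, and has a constant Jacobian $J_\Psi\le1$. It sends the coordinate fields to $\rho\,\partial_{y_j}$ and $2\delta_1V_i$, where $V_i=\partial_{t_i}+\partial_{t_i}Y\cdot\partial_y$.

Let $z=(x,\xi)\in S'$. Since $\partial_y\Phi=\Xi''(t)$, the $y$-components of $\xi-\nabla\Phi(x)$ are at most $\rho$. In the following computation, equalities hold up to errors $\lesssim\rho^2$:
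$$\begin{aligned}
V_i\cdot(\xi-\nabla\Phi(x))&=\omega(z-\zeta,\partial_{t_i}\zeta)\\
&=\sum_jc_{ij}(\zeta)\,dG_j(\zeta)(z-\zeta)\\
&=\sum_jc_{ij}(\zeta)\big(G_j(z)-G_j(\zeta)\big)=0.
\end{aligned}$$
The first equality follows from the definition of $\Phi$, the second from (C.5) and (C.6), and the third from Taylor's formula. The last holds because $z$ and $\zeta$ lie in $Z$. Thus the image $V$ of every coordinate field satisfies
$$V\cdot(\xi-\nabla\Phi(x))\lesssim\rho^2. \tag{C.8}$$

Recall that $\sqrt h\le\rho^2$. By (C.8), applying $V$ to $\mathrm e^{\mathrm i\Phi/h}\varphi_z$ gives $\rho^2/h$ times a function of the same form with a new slow window.

Let $\psi$ be a test function for $S'$ in (C.3), and put $\tilde\psi=J_\Psi\,(\mathrm e^{\mathrm i\Phi/h}\psi)\circ\Psi$. This function is supported in $Q_0$. Iterating the last observation and using (C.4), we get
$$\|\partial^\alpha\tilde\psi\|_{L^2}\lesssim(\rho^2/h)^{|\alpha|}=\lambda^{(b-2c)|\alpha|}.$$
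With $\tilde w$ as in (C.2), we have $\int w\psi=\int\tilde w\tilde\psi$. Hence $\|w\|_{S'}\lesssim[\tilde w]_{\lambda^{b-2c},k_0}$ for every fixed $k_0$.

By (C.7), the triple $(a+2\kappa c,\ b-2c,\ e-2\kappa c)$ is attainable. It has the same value of $e-\kappa b$, and its value of $a+(\kappa+1)b$ is smaller by $2c$. This contradiction proves Proposition 3.6. ∎

## D Proof for Theorems 3.2 and 3.3 and Corollary 3.4

*Proof of Theorem 3.2.* We may assume $\Omega=[0,1]^m$. Take $k$ from Proposition 3.6 with $D=d_N$, $a=N+m+2$ and loss $\gamma/2$. There are finitely many possible pairs $(D,\kappa)$, so $k$ is bounded in terms of $m$, $N$ and $\gamma$. Let $s$ be so large that
$$s\ge2N+k,\qquad(1+\gamma)(s-N)\ge s+k.$$

**Step 1: Recovering the supremum norm.** For large $\lambda$ and $x\in\Omega$, choose a smooth kernel $K_x$ that reproduces the value at $x$ of polynomials of degree less than $s$. We can support it within $C/\lambda$ of $x$ and at distance at least $1/\lambda$ from $\partial\Omega$, with $|\partial^\alpha K_x|\le C_\alpha\lambda^{m+|\alpha|}$. Decompose $K_x$ over the dyadic boxes with $\delta=1/\lambda$. For $\|g\|_{C^s}\le2R$, this gives
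$$\|g\|_\infty\le C\lambda^m\sum_{\ell,i}[g_i\circ\ell]_{\lambda,k}+C_0\lambda^{-s}. \tag{D.1}$$

**Step 2: Linearization.** Let $\mathcal G\subset\mathcal F_s(\tau)$ have diameter at most $\varepsilon$, where $\varepsilon$ is small and $\tau\le\varepsilon^{1+\gamma}$. Put $\lambda=(4C_0/\varepsilon)^{1/s}$ and fix $f_0\in\mathcal G$. For $f\in\mathcal G$ and $g=f-f_0$, interpolation gives
$$\|g\|_{C^j}\le C\lambda^{j-s}\quad(j\le s),\qquad|F_N(x,j^Nf)|\le C\tau^{1-N/s}\le C\lambda^{-s-k}.$$
By Taylor's formula,
$$\nabla_pF_N(x,j^Nf_0)\,j^Ng=O(\lambda^{-s-k}).$$

Consider jets bounded by $R$ at which $F_N$ is sufficiently small. By compactness, $\nabla_pF_N$ has at each of them a minor of size $q\binom{N+m}{m}-d_N$ that is bounded away from zero. If the dyadic boxes are smaller than a fixed size, one minor works throughout each box. Solving with this minor gives
$$j^Ng=B(x)U(x)+O(\lambda^{-s-k}).$$
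Here $U$ consists of $d_N$ coordinates of $j^Ng$. The matrix $B$ is independent of $f$ and bounded in $C^k$. For large $\lambda$, each component of $\lambda^{s-N-1}g\circ\ell$ therefore ranges over a $(\lambda,k)$-family.

**Step 3: Halving.** Apply Proposition 3.6 to every box and component. This splits $\mathcal G$ into at most $\exp(C\lambda^{\kappa+\gamma/2}\log^m\lambda)$ pieces. For differences within a piece, each seminorm in (D.1) is at most $\lambda^{-s-m-1}$. So each piece has diameter at most $2C_0\lambda^{-s}=\varepsilon/2$.

Start from a finite cover of the $C^s$ ball at a fixed small scale and repeat this step. The logarithms of the numbers of pieces are bounded by a geometric series with sum $O(\varepsilon^{-(\kappa+\gamma)/s})$. ∎

*Proof of Theorem 3.3.* Decrease $\gamma$ so that $\theta'=\theta/(1+\gamma)>1/2$, and put $p=(\kappa+\gamma)/s$. Use Theorem 3.2 for $\varepsilon\ge n^{-\theta'}$. Below that scale, use the classical entropy bound $C\varepsilon^{-m/s}$ for the $C^s$ ball. For large $s$ we have $p<2$ and $\theta'(1-m/(2s))\ge1/2$, so
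$$\int_0^t\sqrt{\log\mathcal N(\mathcal F_s(\tau),\varepsilon,\|\cdot\|_\infty)}\,d\varepsilon\le C\big(t^{1-p/2}+n^{-1/2}\big).$$
The same bound holds for the star-shaped hull of $\mathcal F_s(\tau)-f^*$. Its critical radius is therefore at most $t_n=Cn^{-1/(2+p)}$.

Apply the standard localized bounds to each component (Wainwright, 2019, Section 13.2 and Theorem 14.1). For $t\ge t_n$, with probability at least $1-C\mathrm e^{-cnt^2}$, every $g\in\mathcal F_s(\tau)-f^*$ satisfies
$$\Big|\frac1n\sum_i\varepsilon_i\cdot g(x_i)\Big|\le Ct(\|g\|_n+t),\qquad\big|\|g\|_n^2-\|g\|^2\big|\le\tfrac12\|g\|^2+Ct^2,$$
where $\|\cdot\|_n$ is the empirical norm. This event does not involve $\mathcal H$. On it, comparing the empirical losses of $\hat f_{\mathcal H}$ and any $f\in\mathcal H$ gives
$$\|\hat f_{\mathcal H}-f^*\|^2\le C\big(\|f-f^*\|^2+t^2\big).$$
Integrating the tail proves (2). ∎

*Proof of Corollary 3.4.* For part 1, note that $\mathscr D[f]$ is bounded in $C^{s-r}$. If it vanishes on a uniform grid of $K$ points, local polynomial interpolation gives $\|\mathscr D[f]\|_\infty\le CK^{-(s-r)/m}\le n^{-3/4}$. Theorem 3.3 applies.

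For part 2, let $\tilde f$ be the least-squares estimator over the whole $C^s$ ball. The tail bound above, with $p=m/s$, gives $\|\tilde f-f^*\|\le n^{-9/20}$ with probability $1-O(1/n)$. On this event, interpolation gives $\|\tilde f-f^*\|_{C^r}\le n^{-2/5}$.

Let $\mathscr D'[\tilde f]$ be the linearization of $\mathscr D$ at $\tilde f$, and let $\mathcal H$ be the convex set defined by
$$\|f\|_{C^s}\le R,\qquad\|f-\tilde f\|_{C^r}\le n^{-2/5},\qquad\|\mathscr D[\tilde f]+\mathscr D'[\tilde f](f-\tilde f)\|_\infty\le n^{-3/4}.$$
The linearization error is $O(n^{-4/5})$. Hence $\mathcal H\subset\mathcal F_s(n^{-2/3})$, and $f^*\in\mathcal H$ on the same event. Output $\hat f_{\mathcal H}$, or $\tilde f$ if $\mathcal H$ is empty, and apply Theorem 3.3. The exceptional event contributes $O(1/n)$. ∎

## E Proof for Theorem 4.2

We use the following consequence of Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If $\mathcal F_s(\tau)$ contains an $L^2$ ball of radius $\delta$ in an affine space of dimension $D$, then
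$$\mathfrak R_n(s,\tau)\ge c\min(\delta^2,\sigma^2D/n). \tag{E.1}$$

**Step 1: Many solutions of the linearized system.** Let $L=\mathscr D'[f_0]$. Work over the fraction field of the real-analytic functions on the ball. Complete $Lw=0$ to a passive orthonomic system, with respect to a Riquier ranking that refines the order of derivatives. We use two classical facts (Riquier, 1910; Janet, 1929).

- The parametric derivatives form a finite disjoint union of cones $\{\partial^{\beta+\alpha}w_i:\alpha\in\mathbb N^E\}$, where $E\subset\{1,\dots,m\}$.
- At a generic point $x_0$, every convergent assignment of the parametric Taylor coefficients determines a unique analytic solution germ.

By Assumption 4.1, every element of $T_N(x)$ extends to a formal solution. So there are at least $d_N$ parametric derivatives of order at most $N$. Minimality of $\kappa$ gives $d_N\ge\binom{N+\kappa}{\kappa}$ for all $N\ge r$. Some cone therefore has dimension at least $\kappa$.

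It follows that we can prescribe $\partial^\beta w_i=g$ on a $\kappa$-dimensional coordinate plane through $x_0$, and set all other parametric coefficients to zero. Let $\mathcal E$ be the Banach space of real power series $g$ with absolutely summable coefficients. The sets
$$\{g:\ |\partial^\alpha w(x_0)|\le j^{|\alpha|+1}\alpha!\ \text{ for all }\alpha\},\qquad j=1,2,\dots,$$
are closed and cover $\mathcal E$. By Baire's theorem and linearity, all these solutions are holomorphic on one complex ball $U$ about $x_0$, with $\sup_U|w|\le C\|g\|_{\mathcal E}$.

Let $X_M$ be the space of solutions obtained from polynomials $g$ of degree at most $M$. Its dimension is $D_M\asymp M^\kappa$. Cauchy's estimates give $\|g\|_{\mathcal E}\le C^M\sup_{U'}|w|$, where $U'$ is the concentric ball of half the radius.

Let $\Omega_\varrho$ be the real cube of half-side $\varrho$ about $x_0$, and fix a small $\varrho_0$. Propagation of smallness for holomorphic functions gives
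$$\sup_{U'}|w|\le C\big(\sup_U|w|\big)^{1-\eta}\|w\|_{L^2(\Omega_{\varrho_0})}^\eta$$
for some $\eta>0$. Combining these estimates,
$$\sup_U|w|\le\mathrm e^{CM}\|w\|_{L^2(\Omega_{\varrho_0})},\qquad w\in X_M. \tag{E.2}$$

**Step 2: Choice of the cube.** Fix a basis of $X_M$, and let $\Lambda_M(\varrho)$ be the log-determinant of its Gram matrix in $L^2(\Omega_\varrho,dx)$. This function is increasing. By (E.2), it increases by at most $CMD_M$ on $[\varrho_0,3\varrho_0]$.

Put $M=2^j$ and $\delta_i=2^{-i}\varrho_0$. The function
$$\sum_{j\ge1}j^{-3}\sum_{i=0}^{2j}\frac{\Lambda_M(\varrho+\delta_i)-\Lambda_M(\varrho)}{\delta_iMD_M}$$
has finite integral over $\varrho\in[\varrho_0,2\varrho_0]$. Fix $\varrho$ at which it is finite. The required subcube is $\Omega_\varrho$. By Assumption 4.1, it has the same $d_N$ and hence the same $\kappa$.

The eigenvalues of the Gram form on $\Omega_{\varrho+\delta_i}$, relative to that on $\Omega_\varrho$, are all at least one. At most $D_M/(4j+2)$ of them exceed $\exp(Cj^4M\delta_i)$. Intersect the spans of the remaining eigenvectors over all $i$. This gives a subspace $X'_M$ of dimension at least $D_M/2$ on which
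$$\|w\|_{L^2(\Omega_{\varrho+\delta_i})}\le\exp(Cj^4M\delta_i)\,\|w\|_{L^2(\Omega_\varrho)},\qquad0\le i\le2j. \tag{E.3}$$

**Step 3: A Bernstein inequality.** Let $w\in X'_M$ have $\|w\|_{L^2(\Omega_\varrho)}=1$. By (E.2), a Taylor polynomial of degree $O(M)$ approximates $w$ to within one on $\Omega_{3\varrho_0}$. Nikolskii's inequality for polynomials and (E.3) then give
$$|w(x)|\le CM^m\exp\big(Cj^4M\operatorname{dist}(x,\Omega_\varrho)\big),\qquad x\in\Omega_{\varrho+\varrho_0}.$$

Fix $x\in\Omega_\varrho$ and a real unit vector $u$. The function $\log|w(x+\zeta u)|-\log(CM^m)$ is subharmonic for $|\zeta|\le\varrho_0$. It is at most $Cj^4M|\zeta|$ on the real diameter and, by (E.2), on the circle.

On the upper half-disc, the harmonic function $\operatorname{Im}(\zeta\log(\mathrm i/\zeta))$ lies between $c|\zeta|$ and $C|\zeta|\log(1/|\zeta|)$. The maximum principle on each half-disc therefore gives $|w(x+\zeta u)|\le CM^m$ for $|\zeta|\le c/(j^5M)$. Cauchy's estimates and polarization now yield, for each $p$,
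$$\|w\|_{C^p(\Omega_\varrho)}\le C_pM^{p+m+1}\|w\|_{L^2(\Omega_\varrho)},\qquad w\in X'_M. \tag{E.4}$$

**Step 4: Testing.** Take a power of two $M\asymp n^{1/(2s'+\kappa)}$. Consider the functions $f_0+w$ with $w\in X'_M$ and $\|w\|\le cM^{-s'}$. For small $c$, (E.4) places them in the $C^s$ ball of radius $R$. Since $Lw=0$,
$$\|\mathscr D[f_0+w]\|_\infty\le C\|w\|_{C^r}^2\le Cc^2M^{-2(s-r)}.$$
This is at most $n^{-\theta}$ once $2(s-r)\ge\theta(2s'+\kappa)$, which holds for large $s$. For a linear system, the residual is zero. The theorem follows from (E.1). ∎

## F Proof for Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* We use the gluing idea behind the universal differential equation of Rubel (1981). Let $B(y)=\exp(-1/(1-|y|^2))$ on the unit ball, extended by zero. Inside the ball, $\partial^\alpha B=R_\alpha B$ with $R_\alpha$ rational. Every jet of every function $cB(t(x-x_0))$ therefore has the form
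$$\big(c'\,t^{|\alpha|}R_\alpha(y)\big)_{|\alpha|\le N}$$
for some $(c',t,y)\in\mathbb R^{m+2}$. The Zariski closure of these jets has dimension at most $m+2$.

The real differential polynomials that vanish on all these functions form a radical differential ideal. By the Ritt–Raudenbush basis theorem (Kolchin, 1973), it is the radical of a finitely generated differential ideal. Take those finitely many generators as the system. Every smooth solution annihilates the whole ideal, which proves part 1.

Any sum of such bumps with disjoint supports is also a solution. These sums include the usual testing family for the $C^s$ ball, which has about $t^m$ bumps of width $1/t$ and height $ct^{-s}$. Assouad's lemma with $t\asymp n^{1/(2s+m)}$ proves part 2. ∎

*Proof of Proposition 5.2.* We place many copies of the approximate solutions of Hörmander (1960) side by side. For a large integer $\lambda$, put
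$$L=\big\lfloor(\lambda/\log^2\lambda)^{1/(s+1)}\big\rfloor,\qquad B(t)=cL^{-s-1}(1-\cos2\pi Lt),\qquad b=B'.$$
For small $c$, $\|b\|_{C^s}\le R/2$. Let $\chi$ be smooth, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. For integers $\lambda\le j<2\lambda$ and $1\le p<L$, define
$$u_{j,p}(t,x)=\chi(Lt-p)\exp\big(-2\pi\mathrm ijx-2\pi jB(t)\big).$$

The exponential solves the second equation of (4) exactly. Where the cutoff varies, $jB(t)\ge c\log^2\lambda$. So the residual of $u_{j,p}$ is smaller than every negative power of $\lambda$.

These functions are orthogonal, and their supports are disjoint for different $p$. They satisfy
$$\|u_{j,p}\|\ge c(L\log\lambda)^{-1/2},\qquad\|u_{j,p}\|_{C^s}\le C\lambda^s.$$
Put $\eta=1+1/(s+1)$. Their span has dimension $\lambda^{\eta-o(1)}$. By the Cauchy–Schwarz inequality, $\|u\|_{C^s}\le\lambda^{s+\eta/2+o(1)}\|u\|$ on this span.

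Apply (E.1) with $\lambda\asymp n^{1/(2s+2\eta)}$. This gives
$$\mathfrak R_n(s,n^{-\theta})\ge n^{-\frac{2s+\eta}{2s+2\eta}-o(1)}.$$
Finally, $\frac{2s+\eta}{2s+2\eta}=\frac{2s}{2s+\kappa_s}$, because $\kappa_s=2s\eta/(2s+\eta)$. ∎
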